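# How Large Can the Stars Be? The Sharp Recovery Threshold of Disjoint-Star Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive disjoint-star algorithm learns about a graph only by asking for the degree of a vertex into a set of at least $\ell$ vertices, and it never reads a pair twice. Cohen-Addad, Epasto, Kaplan, Komlós and Lattanzi showed that such an algorithm becomes differentially private when pairs are flipped with probability proportional to $1/\ell$. They recovered communities with $\ell=\Theta(n/\sqrt{\log n})$.

We determine how large the stars can be. In the stochastic block model with logarithmic degrees, the critical size has order $n/\log^{1/3}n$. We find the sharp thresholds, with constants, for both weak and exact recovery. Below this scale a near-linear time algorithm reaches the information-theoretic threshold, although each pair informs only one of its endpoints. For constant $\varepsilon$ and inverse-polynomial $\delta$, the degree needed by the private framework drops from $\log^{3/2}n$ to $\log^{7/6}n$, and no algorithm in the framework does better.

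## 1 Introduction

In the stochastic block model (SBM), $n$ vertices form two hidden communities of equal size. Edges appear independently, with probability $p$ inside a community and $q<p$ across. For $p=a\log n/n$ and $q=b\log n/n$, the threshold for recovering the communities exactly is $(\sqrt a-\sqrt b)^2=2$ [3, 4].

Cohen-Addad et al. [1] proposed a simple way to solve this problem under edge differential privacy (DP). Each pair is flipped with probability $96\log(2/\delta)/(\varepsilon^2\ell)$, and the algorithm sees the result only through the degrees of edge-disjoint stars with at least $\ell$ leaves. Larger stars therefore mean less noise. Their stars have $\Theta(n/\sqrt{\log n})$ leaves, which is why their theorem needs degrees a factor $\sqrt{\log n}$ above connectivity. On undirected graphs they also read some pairs a second time, with fresh noise.

Stars of linear size would remove the extra factor. This leads us to ask: *how large can the stars be, and what does reading each pair only once cost?* A single formula answers both questions.

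**Theorem 1** (Special case of Theorems 4 and 9). *Fix $a>b>0$ and $\lambda>0$. Let $p=a\log n/n$, $q=b\log n/n$ and $\ell=\lambda n/\log^{1/3}n$. In the undirected SBM, an $\ell$-bounded disjoint-star algorithm can achieve exact recovery if*
$$\frac{2\sqrt{\pi(a+b)}}{a-b}\,\lambda^{3/2}+\frac{2}{(\sqrt a-\sqrt b)^2}<1,$$
*and none can if the inequality is strictly reversed. If the first term is below $1$, all but $o(n)$ vertices can be classified correctly. If it is above $1$, no algorithm asymptotically beats random guessing. The algorithms run in near-linear time.*

So stars of linear size are useless, however large the constant $a$ is. On the other hand, letting $\lambda\to0$ shows that reading each pair once costs nothing. This requires deciding adaptively which endpoint reads a pair. If that is fixed in advance, the numerator $2$ of the second term becomes exactly $4$.

Optimizing over $\ell$ gives the threshold of the private framework itself (Theorem 12). For constant $\varepsilon\le 1$, inverse-polynomial $\delta$ and $np=o(\log^{4/3}n)$, it lies at
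$$n(p-q)=4(2\pi)^{1/6}\,\frac{\sqrt{96\log(2/\delta)}}{\varepsilon}\,\log^{2/3}n=\Theta(\log^{7/6}n).$$
The guarantee of [1] requires $np=\Omega(\log^{3/2}n)$ and $n(p-q)=\Omega(\log^{5/4}n)$. Unlike their algorithm, ours takes $p$ and $q$ as public parameters.

**Technical overview.** The *bias* of a set is the difference between its numbers of vertices in the two communities. A random set has bias about $\sqrt n$, and recovery needs bias of order $n$. We show that the best a query can do is to multiply the available bias by about $1+\rho$, for an explicit $\rho\asymp\sqrt{\log n/(n\ell)}$. There is room for at most $n^2/(2\ell)$ queries, which gives the exponent $1/3$. The first term in Theorem 1 is the fraction of all pairs used up while the bias grows.

Section 3 attains this rate with stars that are mostly padding. Only a short window of recently classified vertices carries signal. The remaining pairs are then shared between their endpoints in rounds. A vertex with weak evidence is flagged and keeps almost all of its unread pairs. Every other vertex gives away half of its pairs, but its evidence is strong enough to count twice.

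Section 4 proves the matching lower bound. We bound the bias of any set that the algorithm can name by the $\ell_1$ norm of a vector of conditional means of the labels. A query adds to this norm essentially only at its center.

**Additional related work.** Amplifying a random initial bias on fresh pairs is due to Cohen-Addad, Mallmann-Trenn and Saulpic [2], on whom [1] builds. Refining a rough partition by local votes, and proving impossibility through ambiguous vertices, are standard [3, 4]. Spending extra samples only on rare doubtful cases is an idea from sequential testing; see [5]. Adaptive queries to the SBM were studied with other oracles in [6, 7].

Lower bounds through geometric growth of an overlap are known for matrix–vector products and linear measurements [8, 9]. Those arguments track a Euclidean quantity, whereas our exponent comes from the $\ell_1$ norm. The comparison of a sum of labels with its conditional means follows Chatterjee's use of Stein's method [10].

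**Private recovery in the stochastic block model.** Seif et al. [11] studied private exact recovery, and Chen et al. [12] achieved it in polynomial time at logarithmic degree. Chen, Sridharan and Steurer [13] recently obtained weak recovery under pure DP above the Kesten–Stigum threshold. These are not disjoint-star algorithms. Our lower bounds concern the access model of [1] and do not limit private algorithms in general.

## 2 Preliminaries

Logarithms are natural, and *whp* means with probability $1-o(1)$. We write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$ and $\bar p=(p+q)/2$.

For a labeling $\sigma\in\{\pm1\}^V$, the **bias** of $A\subseteq V$ is $\sigma(A)=\sum_{v\in A}\sigma_v$. The planted labeling is uniform subject to $\sigma(V)=0$. This is equivalent to a worst-case planted bisection, since an algorithm may rename the vertices at random. Recovery is always up to a global sign.

**Definition 2** (after [1, Definitions 6 and 7]). An **$\ell$-bounded disjoint-star algorithm** adaptively asks queries $(u,S)$ with $u\notin S$ and $|S|\ge\ell$. The answer is the number of neighbors of the *center* $u$ among the *leaves* $S$. The query *reads* the unordered pairs $uv$ with $v\in S$, and no pair may be read twice. The algorithm is **oriented** if, before its first query, it fixes for each pair the endpoint that may act as center.

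Edges are not flipped until Section 5. Define
$$I=\frac n2(\sqrt p-\sqrt q)^2,\qquad \rho=\frac{p-q}{2\sqrt{2\pi\ell\bar p}},\qquad T^*=\frac{\log n}{2\rho},\qquad \alpha_n=\frac{2\ell T^*}{n^2}.$$
We say that the parameters are in the **critical regime** if
$$q<p=O(q),\qquad np=n^{o(1)},\qquad I/\log n\to\kappa\in(0,\infty),\qquad \alpha_n\to\alpha\in[0,\infty].$$
In this regime $np=\Omega(\log n)$ and $\alpha_n\asymp(\ell/n)^{3/2}\sqrt{\log n}$. The two terms in Theorem 1 are $\alpha$ and $1/\kappa$.

Several lemmas need only the assumption
$$nq=n^{o(1)},\qquad n(p-q)=n^{o(1)},\qquad \ell=n^{1-o(1)},\tag{A}$$
where the estimates are two-sided. It implies that $\rho=n^{-1+o(1)}$, that there are at most $n^{1+o(1)}$ queries, and that each fixed moment of an answer is at most $n^{o(1)}$. In the critical regime with $\alpha>0$, (A) holds and $\ell p\to\infty$.

By disjointness, given $\sigma$ and the past, the answer to $(u,S)$ has the law $P_{s,h}$ of the independent sum
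$$\mathrm B\!\left(\tfrac{s+h}2,p\right)+\mathrm B\!\left(\tfrac{s-h}2,q\right),\qquad s=|S|,\quad h=\sigma_u\sigma(S).$$
The index $h$ always has the parity of $s$. Let $f(h)$ be the probability under $P_{\ell,h}$ of exceeding $\ell\bar p$. This is increasing in $h$. The next lemma is proved in Appendix A.

**Lemma 3.** *Assume (A) and let $s\ge\ell$.*

*(a) For all $h,h'$ and $0\le y\le s$, $\;|\log P_{s,h}(y)-\log P_{s,h'}(y)|\le|h-h'|(1+y)\,n^{-1+o(1)}$.*

*If also $\ell p\to\infty$ and $|h|=o(\ell)$, then:*

*(b) $\mathrm{TV}(P_{s,h},P_{s,-h})\le(2+o(1))\rho|h|$.*

*(c) For fixed $c_0$ and $0\le h\le c_0/\rho$, $\;f(h)-f(-h)\ge(2-o(1))e^{-\pi c_0^2}\rho h$.*

## 3 Recovery with Large Stars

**Theorem 4.** *In the critical regime there are $\ell$-bounded disjoint-star algorithms with the following guarantees whp.*

1. *If $\alpha<1$, all but $o(n)$ vertices are classified correctly.*
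2. *If $\alpha+1/\kappa<1$, recovery is exact.*
3. *If $\alpha+2/\kappa<1$, recovery is exact and the algorithm is oriented.*

*Given adjacency lists, they run in time $\widetilde O(|V|+|E|)$.*

By increasing $\ell$ if necessary, we assume $0<\alpha<1$. Then $\ell\asymp n/\log^{1/3}n$ and $\rho\ell\asymp\log^{1/3}n$. Fix $\alpha'\in(\alpha,1)$. Section 3.1 finds an almost correct labeling using at most $(\alpha'+o(1))n$ pairs at each vertex. Section 3.2 corrects it using the other pairs.

### 3.1 Amplifying the Bias

Fix a small $\eta>0$, let $g=1+\eta(1-2\eta)$, and choose a constant $W$ with
$$\eta(1-\eta)\sum_{i=1}^Wg^{-i}>1.\tag{1}$$
Let $m=\lceil\eta/\rho\rceil$ and $J=\lceil\log n/(2\log g)\rceil$. Round $\ell$ up to a multiple of $m$, which changes $\ell$ and $\rho$ by factors $1+o(1)$. Then $\rho m\to\eta$ and $Jm=(1+O(\eta))T^*$.

Split $V$ into $N=\lceil n/m\rceil\asymp\log^{2/3}n$ **blocks** of size $m$, and arrange them on a cycle. One block may be smaller, and it is not used in this subsection. Combine the full blocks into $r=\lfloor n/\ell\rfloor$ disjoint groups $C_1,\dots,C_r$ of $\ell$ vertices.

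The algorithm also uses a sequence $B_1,\dots,B_J$ of full blocks outside $C_1\cup\dots\cup C_4$, in which repetitions are allowed. We **link** the following pairs of blocks:

- each block of $C_i$ with each block of $C_{i+1}$;
- each of $B_1,\dots,B_W$ with each block of $C_2$, and $B_J$ with each block of $C_3$;
- $B_j$ with $B_{j'}$ whenever $0<j-j'\le W$.

The **padding list** of a block consists of the vertices, in a fixed order, of those full blocks among its $\lfloor\alpha'N/2\rfloor$ successors on the cycle that are not linked to it.

The subroutine $\mathrm{Mark}(B,A)$ takes a block or group $B$ and a set $A$ with $|A|\le\ell$. Each block in $B$ removes the next $\ell$ vertices from its padding list and forms a set of size $\ell$ from $A$ and the first $\ell-|A|$ of them. Every vertex of the block queries this set. The subroutine returns the vertices of $B$ whose answer exceeds $\ell\bar p$.

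> **Algorithm 1: Amplify**
> 1. $A_0\gets\mathrm{Mark}(C_2,C_1)$.
> 2. For $j=1,\dots,W$: $\;A_j\gets\mathrm{Mark}(B_j,A_0)$.
> 3. For $j=W+1,\dots,J$: $\;A_j\gets\mathrm{Mark}(B_j,A_{j-W}\cup\dots\cup A_{j-1})$.
> 4. $D_3\gets\mathrm{Mark}(C_3,A_J)$.
> 5. For $i=4,\dots,r$: $\;D_i\gets\mathrm{Mark}(C_i,D_{i-1})$.
> 6. Return the labeling $\hat\sigma$ that is $+1$ exactly on $D_4\cup\dots\cup D_r$.

**Lemma 5.** *For small enough $\eta$, the blocks $B_j$ can be chosen in advance so that each block has $o(N)$ links, any $W+1$ consecutive $B_j$ are distinct, and Algorithm 1 is an oriented $\ell$-bounded disjoint-star algorithm.*

*Proof.* Choose the $B_j$ greedily. We require that $B_j$ has so far been chosen fewer than $(1+\eta)J/N$ times, and that it is neither equal nor already linked to any of the previous $W$ choices. The first rule excludes at most $N/(1+\eta)$ blocks. It also keeps the number of links at each block at $O(\ell/m+J/N)=O(\log^{1/3}n)=o(N)$. So the second rule excludes $o(N)$ blocks, as does avoiding $C_1,\dots,C_4$. A choice therefore always exists, and no two blocks are linked twice.

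In a call $\mathrm{Mark}(B,A)$, the pairs between $B$ and $A$ lie along links used by that call alone. Padding pairs avoid links, and since $\alpha'<1$, no two blocks are on each other's lists. All directions are fixed in advance. Finally, a block removes at most
$$\ell\big((1+\eta)J/N+2\big)=(1+O(\eta))\,\alpha n/2$$
vertices from its list, whose length is $(\alpha'-o(1))n/2$. ∎

Let $\nu=\sqrt\ell\,\log\log n$. There are only polylogarithmically many blocks, groups and length-$\ell$ padding segments, and all are fixed in advance. By the maximal Hoeffding inequality for sampling without replacement [14], whp each of them, and each prefix of a segment, has bias at most $\nu$ in absolute value. Also $|\sigma(C_1)|\ge\sqrt\ell/\log\log n$ whp, by the central limit theorem for the hypergeometric law.

We fix such a $\sigma$. Replacing it by $-\sigma$ if necessary, we assume $\sigma(C_1)>0$. Choose $c_0\in(0,1/4)$ with $e^{-\pi c_0^2}>1-\eta/2$.

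**Lemma 6.** *Whp the following holds for every call $\mathrm{Mark}(B,A)$. If all sets queried in the call have bias at least $h$, where $2\le h\le c_0/\rho$, then the returned set has bias at least*
$$(1-\eta/2)\rho|B|(h-2)-2\nu.$$

*Proof.* Let $h'\in[h-2,h]$ be an integer with the parity of $\ell$. Given the past, vertices are returned independently. The probability is at least $f(h')$ for label $+1$ and at most $f(-h')$ for label $-1$. So the expected bias is at least $\frac{|B|}2(f(h')-f(-h'))-\nu$, and we apply Lemma 3(c).

Since $|B|\le\ell$, Hoeffding's inequality bounds the probability of falling $\nu$ below the expectation by $e^{-2(\log\log n)^2}$. There are $O(\log n)$ calls. ∎

**Lemma 7.** *Whp $\hat\sigma$ and $\sigma$ differ on $o(n)$ vertices.*

*Proof.* Let $h_0=\sqrt\ell\log^{1/5}n$. Padding changes a bias by at most $\nu=o(h_0)$, and $\rho|B|=\Omega(1)$ in every call. Lemma 6 therefore gives
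$$\sigma(A)\ge h,\quad h_0\le h\le c_0/\rho\quad\Longrightarrow\quad\sigma(\mathrm{Mark}(B,A))\ge(1-\eta)\rho|B|h.\tag{2}$$
The first call has no padding. Since $\rho\ell\asymp\log^{1/3}n$, Lemma 6 gives $\sigma(A_0)\ge\sqrt\ell\log^{1/4}n$.

We claim that $\sigma(A_j)\ge z_j:=\min\{g^jh_0,\;c_0/(W\rho)\}$ for $1\le j\le J$. For $j\le W$ this follows from (2) and the bound on $\sigma(A_0)$. For $j>W$, the sets $A_{j-W},\dots,A_{j-1}$ are disjoint, and $z_{j-i}\ge g^{-i}z_j$. Applying (2) with $h=\sum_{i=1}^Wz_{j-i}$ and then (1) gives
$$\sigma(A_j)\ge(1-\eta)\rho m\,z_j\sum_{i=1}^Wg^{-i}\ge z_j.$$

Since $g^Jh_0\ge\sqrt{n\ell}\ge 1/\rho$, we have $\sigma(A_J)\ge c_0/(W\rho)$. By (2), $\sigma(D_3)\ge c_1\ell$ with $c_1=(1-\eta)c_0/W<1/4$.

Suppose now that $\sigma(D_{i-1})\ge c_1\ell$. The expected answer of $u\in C_i$ differs from $\ell\bar p$ by $\Omega((p-q)\ell)$, in the direction of $\sigma_u$. This is $\Omega(\rho\ell)\to\infty$ standard deviations, so $u$ is classified correctly with probability $1-o(1)$. By Hoeffding's inequality, $C_i$ contains $o(\ell)$ errors except with probability at most $1/n$. Then $\sigma(D_i)\ge(1/2-o(1))\ell\ge c_1\ell$, and the induction continues. Only $O(\ell)=o(n)$ vertices lie outside $C_4\cup\dots\cup C_r$. ∎

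### 3.2 Deciding Who Reads a Pair

Call two blocks **free** if they are not linked and their distance on the cycle exceeds $\alpha'N/2$. No pair between free blocks has been read. Let $\mu=1-\alpha'$ and fix a large integer $K$.

Give each free pair of blocks a uniformly random color in $[K]$ and a uniformly random direction. Pairs of vertices inherit these, and we call their endpoints *partners*. By a Chernoff bound over the $N\to\infty$ blocks, whp every vertex has $(\mu/(4K)+o(1))n$ partners for each choice of color, direction and community. We condition on this and on a run of Algorithm 1 satisfying Lemma 7.

Let $\theta=\frac12\log(p/q)$, and let $G_{uv}$ indicate the edge $uv$. The **vote** of $u$ from a set $S$ is
$$Y=\theta\sum_{v\in S}\hat\sigma_v(G_{uv}-\bar p).$$
It is computed with two queries, one for each value of $\hat\sigma$.

**Lemma 8.** *Let $\gamma>0$ be fixed. Suppose the pairs between $u$ and $S$ are unread and $S$ has $(\gamma/2+o(1))n$ vertices in each community. Given the past, $Z=\sigma_uY$ satisfies*
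$$\mathbb Ee^{-Z}\le e^{-(\gamma-o(1))I},\qquad\mathbb Ee^{-2Z}\le e^{o(I)},\qquad\mathbb EZ\ge(2\gamma-o(1))I,\qquad\operatorname{Var}Z=O(I).$$

*Proof.* Write $a_v=\sigma_u\hat\sigma_v$ and $p_v=\mathbb EG_{uv}$. For $j=1,2$,
$$\log\mathbb Ee^{-jZ}\le\sum_{v\in S}\big[p_v(e^{-j\theta a_v}-1)+j\theta a_v\bar p\big].$$
As $p=O(q)$, each term is $O(\theta(p-q)+\theta^2p)=O(I/n)$. So any $o(n)$ terms contribute $o(I)$.

The other terms form $(\gamma/2+o(1))n$ pairs of correctly labeled vertices, one from each community. Each pair contributes $p(e^{-j\theta}-1)+q(e^{j\theta}-1)$, which equals $-2I/n$ for $j=1$ and $0$ for $j=2$.

Similarly $\mathbb EZ=(\gamma+o(1))n\theta(p-q)/2$. The inequality $\log z\ge2(z-1)/(z+1)$ at $z=\sqrt{p/q}$ gives $\theta(p-q)/2\ge(\sqrt p-\sqrt q)^2=2I/n$. Finally, $\operatorname{Var}Z\le\theta^2np=O(I)$. ∎

The factor $2$ in the bound on $\mathbb EZ$ pays for the pairs that a vertex gives away.

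> **Algorithm 2: Recover**
> 1. Compute $\hat\sigma$ by Algorithm 1. Initially no vertex is flagged.
> 2. For $i=1,\dots,K$: each unflagged vertex takes a vote from its unflagged outgoing partners of color $i$. After the round, flag each vertex whose vote has absolute value below $\tau=(1-1/K)\mu I/K$.
> 3. Each vertex flagged in a round $i<K$ takes a vote from all its unflagged partners of colors greater than $i$, in both directions.
> 4. Label each vertex by the sign of the sum of its votes.
>
> Abort if more than $n/\sqrt I$ vertices are flagged, or if a star would have fewer than $\ell$ leaves.

No pair is read twice. In step 2, a pair of color $i$ can be read only in round $i$, from its tail, and while both endpoints are unflagged. A pair read in step 3 has exactly one flagged endpoint, which was flagged before the round of that pair's color.

### 3.3 Proof of Correctness

*Proof of Theorem 4.* Part 1 is Lemma 7.

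For part 2, choose $\alpha'$ and $K$ so that $(1-1/K)^2\mu\kappa>1$. While at most $n/\sqrt I$ vertices are flagged, all stars in steps 2 and 3 have $\Omega(n)$ leaves, which exceeds $\ell$. Lemma 8 applies with $\gamma=\mu/(2K)$ in step 2 and with $\gamma=\mu(K-i)/K$ in step 3. By Chebyshev's inequality, a vertex is flagged in a given round with probability $O(1/I)$. By Markov's inequality, whp the algorithm does not abort.

Fix $u$, and let $Z_1,Z_2,\dots$ be its votes multiplied by $\sigma_u$. If $u$ is misclassified, then $\prod_je^{-Z_j}\ge1$. We bound the expectation of this product on the event that there is no abort and $u$ is flagged in round $i$, taking conditional expectations from the last vote to the first.

- The vote in step 3, if there is one, contributes at most $e^{-(K-i)\tau+o(I)}$.
- The vote in round $i$ contributes at most $1$.
- Each of the $i-1$ earlier votes contributes at most $e^{-\tau+o(I)}$, because
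$$e^{-Z}\,\mathbf 1\{|Z|\ge\tau\}\le e^{-\tau}(1+e^{-2Z}).$$

The total is at most $e^{-(K-1)\tau+o(I)}$. The same bound holds on the event that $u$ is never flagged. Since $(K-1)\tau=(1-1/K)^2\mu I$, summing the $K+1$ cases gives error probability $n^{-1-\Omega(1)}$. A union bound over $u$ proves part 2.

For part 3, choose $\alpha'$ with $\mu\kappa>2$. After Algorithm 1, label each vertex by the sign of one vote from all its outgoing partners. By Lemma 8, it errs with probability at most $e^{-(\mu/2-o(1))I}=o(1/n)$.

Each vertex is a center $O(\log^{1/3}n)$ times. Only polylogarithmically many distinct leaf sets occur, because centers in the same block share them. We store each leaf set as a bit vector and answer a query by scanning the center's adjacency list. This gives the running time. ∎

## 4 Limits of Disjoint-Star Algorithms

**Theorem 9.** *In the critical regime, the following hold for every $\ell$-bounded disjoint-star algorithm.*

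1. *If $\alpha>1$, then whp its output agrees with $\sigma$ on $(1/2+o(1))n$ vertices.*
2. *If $\alpha+1/\kappa>1$, it recovers exactly with probability $o(1)$.*
3. *If it is oriented, $\ell=n^{1-o(1)}$ and $\alpha+2/\kappa>1$, it recovers exactly with probability $o(1)$.*

By fixing its coins, we assume that the algorithm is deterministic. Let $(u_t,S_t)$ be its $t$-th query, with $S_t=\emptyset$ once it has halted. Fix $\eta\in(0,1)$ and let $R=n^{1-\eta/4}$.

We also use a **clipped model**. There the answer is drawn from $P_{s,h}$ after replacing $h=\sigma_u\sigma(S)$ by the nearest value of the same parity in $[-R,R]$.

### 4.1 How Fast the Bias Can Grow

We first show that the answers say almost nothing about the label of any one leaf.

**Lemma 10.** *Assume (A). Fix labelings $\sigma,\sigma'$ that differ on at most two vertices, and generate the answers from $\sigma$ in either model. Select some of the queries whose centers have the same label in $\sigma$ and $\sigma'$, deciding on each before its answer is seen. Let $Q$ be the sum of their log-likelihood ratios between $\sigma$ and $\sigma'$. Then $\|Q\|_k\le n^{-1/2+o(1)}$ for every fixed $k\ge2$.*

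*Proof.* For a selected query, let $P,P'$ be the two laws of the answer and let $L=\log(P/P')$. Their indices $h$ differ by at most $4$. By Lemma 3(a), $\|L\|_k\le n^{-1+o(1)}$ under either law. Since $|P-P'|\le\max(P,P')|L|$,
$$0\le\mathbb E_PL\le\sum_y(P(y)-P'(y))L(y)\le\mathbb E_PL^2+\mathbb E_{P'}L^2\le n^{-2+o(1)}.$$
There are at most $n^{1+o(1)}$ queries. So the conditional means sum to at most $n^{-1+o(1)}$, and Burkholder's inequality bounds the $k$-norm of the remaining martingale by $n^{-1/2+o(1)}$. ∎

The proof uses only the conditional law of each answer. The lemma therefore still holds if pairs outside the selected stars are revealed along the way.

**Lemma 11.** *Assume (A) and $\ell p\to\infty$. If a set $A$ is determined by the first $T\le(1-\eta)T^*$ answers, then $\Pr[|\sigma(A)|>R]\le n^{-5}$ for large $n$.*

*Proof.* We first work in the clipped model, with independent uniform labels. Fix an even $k$. Let $M_t$ be the maximum of $\|\sigma(A)\|_k$ over all sets $A$ determined by the first $t$ answers. Define
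$$\bar\sigma_v=\mathbb E\big[\sigma_v\mid\text{first $t$ answers},\ (\sigma_x)_{x\ne v}\big],\qquad\Delta_t=\sum_v|\bar\sigma_v|.$$

*Step 1: bounding $M_t$ by $\Delta_t$.* Given $A$, let $w_v=1$ on $A$ and $w_v=-1$ elsewhere. Put $X=\sum_vw_v\sigma_v$ and $X_v=X-w_v\sigma_v$. By the definition of $\bar\sigma_v$,
$$\mathbb E\big[w_v(\sigma_v-\bar\sigma_v)X_v^{k-1}\big]=0.$$
Also $|X^{k-1}-X_v^{k-1}|\le k(|X|+1)^{k-2}$. Hence
$$\mathbb EX^k=\sum_v\mathbb E\big[w_v\sigma_vX^{k-1}\big]\le\mathbb E\big[\Delta_t|X|^{k-1}\big]+2kn\,\mathbb E(|X|+1)^{k-2}.$$
Hölder's inequality now gives $\|X\|_k\le\|\Delta_t\|_k+O_k(\sqrt n)$. We have $\sigma(A)=(X+\sigma(V))/2$ and $\|\sigma(V)\|_k=O_k(\sqrt n)$, so
$$M_t\le\tfrac12\|\Delta_t\|_k+O_k(\sqrt n).\tag{3}$$

*Step 2: bounding $\Delta_t$ by earlier biases.* Let $L_v$ be the log-likelihood ratio of the first $t$ answers between $\sigma$ and the labeling obtained by flipping $v$. Then $|\bar\sigma_v|=|\tanh(L_v/2)|$. Let $Q_v$ be the part of $L_v$ that comes from queries not centered at $v$.

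For the $i$-th query, with clipped index $h$ and answer $y$, put
$$\xi_i=\frac{P_{s,h}(y)-P_{s,-h}(y)}{P_{s,h}(y)+P_{s,-h}(y)}.$$
This is the hyperbolic tangent of half of that query's contribution to $L_{u_i}$. Since $|\tanh|$ is subadditive,
$$\Delta_t\le\sum_{i\le t}|\xi_i|+\sum_v|Q_v|.$$
By Lemma 10, the second sum has $k$-norm at most $n^{1/2+o(1)}$.

For the first sum, let $\bar P=(P_{s,h}+P_{s,-h})/2$, so that $P_{s,h}=(1+\xi_i)\bar P$. Given $\sigma$ and the past, Lemma 3(a) and (b) show that the mean of $|\xi_i|$ is at most
$$\mathrm{TV}(P_{s,h},P_{s,-h})+\mathbb E_{\bar P}\,\xi_i^2\le(2+o(1))\rho|h|+h^2n^{-2+o(1)}\le(2+o(1))\rho|\sigma(S_i)|.$$
The last step uses $|h|\le\min\{R,|\sigma(S_i)|\}$. The martingale that remains after subtracting these means has increments bounded by $1$, so its $k$-norm is at most $n^{1/2+o(1)}$. Together with (3), this yields
$$M_t\le n^{1/2+o(1)}+(1+o(1))\rho\sum_{i<t}M_i.$$
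By induction on $t$,
$$M_T\le n^{1/2+o(1)}e^{(1+o(1))\rho T}\le n^{1-\eta/2+o(1)}.$$

*Step 3: returning to the SBM.* Take $k>40/\eta$. By Markov's inequality and a union bound, all of $S_1,\dots,S_T,A$ have absolute bias at most $R$, except with probability $n^{-8}$. The true and clipped models can be coupled to agree until a queried set violates this bound. So the same holds in the true model with independent labels. Conditioning on $\sigma(V)=0$ multiplies the failure probability by $O(\sqrt n)$. ∎

### 4.2 Proof of the Lower Bound

*Proof of Theorem 9.* Suppose $\alpha>1$. For small $\eta$, the algorithm makes at most $n^2/(2\ell)\le(1-\eta)T^*$ queries. If it assigns $+1$ exactly to the set $A$, it agrees with $\sigma$ on $n/2+\sigma(A)$ vertices. So Lemma 11 proves part 1.

We prove parts 2 and 3 together, and may assume $\alpha\le1$. Let $\omega=1$ in part 2 and $\omega=2$ in part 3. Choose $\eta$ so small that
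$$\gamma:=\frac{1-(1-\eta)\alpha}{\omega}\quad\text{satisfies}\quad\gamma\kappa<1-\eta.$$
Let $T=\lfloor(1-\eta)T^*\rfloor$ if $\alpha>0$. If $\alpha=0$, let $T=0$; the conclusion of Lemma 11 then follows from Hoeffding's inequality. The algorithm halts within $T$ queries and succeeds with probability $o(1)$, so we consider only runs that continue.

*Revealing pairs.* After $T$ queries, let $F(v)$ be the set of vertices that $v$ may still use as leaves. At least $T\ell$ pairs have been read, so the average of $|F(v)|$ is at most $(\gamma+o(1))n$. Let $U$ consist of the $\lceil n^{1-\eta/8}\rceil$ vertices with smallest $|F(v)|$. Each of them has $|F(v)|\le(\gamma+o(1))n$. By Lemma 11, whp the sets $S_1,\dots,S_T$, the set $U$ and all sets $F(v)\setminus U$ have absolute bias at most $R$.

In part 2, we now reveal every unread pair. In part 3, we reveal the pairs $vx$ with $v\in U$ and $x\in F(v)$, and then the answers to all later queries centered outside $U$. Those queries contain no revealed pair, because the algorithm is oriented. In both cases the first $T$ answers and the revealed data determine the output. We call them the *observation*.

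*Finding tied vertices.* Call $v\in U$ **tied** if it has equally many neighbors in the two communities within $F(v)\setminus U$. Given $\sigma$ and the first $T$ answers, these events are independent.

Put $d=|F(v)\setminus U|/2$. The two neighbor counts are independent binomials with means $x_1=dp+O(Rp)$ and $x_2=dq+O(Rp)$. Replacing them by Poisson variables changes probabilities by $O(np^2)=n^{-1+o(1)}$. The Poisson variables are equal with probability
$$e^{-(\sqrt{x_1}-\sqrt{x_2})^2}\sum_j\Pr\big[\mathrm{Poisson}(\sqrt{x_1x_2})=j\big]^2\ge e^{-2dI/n}\,n^{-o(1)}\ge n^{-\gamma\kappa-o(1)}.$$
So each $v\in U$ is tied with probability at least $n^{-1+\eta}$.

Each community contains $(1/2-o(1))|U|$ vertices of $U$. For any fixed integer $k$, whp each community therefore has $k$ tied vertices, and we take the first $k$ in each. This choice does not depend on the unread pairs inside $U$. Since $p|U|=o(1)$, whp no revealed pair between a chosen vertex and $U$ is an edge.

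*Comparing likelihoods.* Let $\sigma'$ exchange the labels of two chosen vertices $v,v'$ from opposite communities. The log-likelihood ratio of the observation between $\sigma$ and $\sigma'$ has three parts.

- *Revealed pairs.* The contributions of edges cancel, since $v$ and $v'$ are tied. Non-edges contribute $O(p(R+|U|))=o(1)$.
- *Queries centered at $v$ or $v'$ among the first $T$.* There are at most $2n/\ell$ of them, and whp every degree in the graph is at most $n^{o(1)}$. By Lemma 3(a), they contribute at most $Rn^{-1+o(1)}=o(1)$ in absolute value.
- *All other observed answers.* By Lemma 10, Markov's inequality and a union bound over all $O(n^2)$ exchanges, whp they contribute $o(1)$.

The second item is empty when $T=0$, and in part 2 so is the third. Thus (A) holds whenever we use it.

Whp there are therefore $k^2$ other balanced labelings whose likelihood is $1+o(1)$ times that of $\sigma$. The posterior probability of $\sigma$ is then at most $2/k^2$. An output is correct for at most two labelings, so the success probability is at most $4/k^2+o(1)$. Since $k$ was arbitrary, the theorem follows. ∎

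## 5 The Threshold under Edge Flipping

Let $\Lambda=96\log(2/\delta)/\varepsilon^2$. An algorithm **in the flipping framework** chooses $\ell$, flips each unordered pair independently with probability $p_f=\min\{\Lambda/\ell,1/2\}$, and runs an $\ell$-bounded disjoint-star algorithm on the result.

By [1, Lemma 4], for $\varepsilon\le1$ and $\delta<1/n$, the answer to one star with at least $\ell$ leaves in the flipped graph is $(\varepsilon,\delta)$-DP. As in [1, Theorem 8], the whole algorithm is then $(\varepsilon,\delta)$-DP on every input. Indeed, for two neighboring graphs, the histories have the same law until the differing pair is read, and the same conditional law after that one answer.

**Theorem 12.** *Fix $\varepsilon\in(0,1]$ and $c>0$, and let $\delta=n^{-\Theta(1)}<1/n$. Suppose that*
$$np=o(\log^{4/3}n)\qquad\text{and}\qquad n(p-q)=c\sqrt\Lambda\,\log^{2/3}n.$$
*If $c>4(2\pi)^{1/6}$, some algorithm in the flipping framework whp recovers exactly in time $\widetilde O(|V|+|E|)$. If $c<4(2\pi)^{1/6}$, every algorithm in the framework, with any $\ell$, recovers exactly with probability $o(1)$.*

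*Proof.* The flipped graph is an SBM with $p'=p(1-2p_f)+p_f$ and $q'=q(1-2p_f)+p_f$. Write $\ell=\lambda n/\log^{1/3}n$.

Suppose first that $\lambda$ tends to a positive constant, which we also call $\lambda$. Then $np_f\asymp\log^{4/3}n$, so $p'$ and $q'$ are both $(1+o(1))p_f$. The flipped graph is in the critical regime, with
$$\alpha+\frac1\kappa=\frac{2\sqrt{2\pi}\,\lambda}{c}+\frac{8}{c^2\lambda}.$$
The minimum over $\lambda$ is $8(2\pi)^{1/4}c^{-3/2}$, which is below $1$ exactly when $c>4(2\pi)^{1/6}$. Theorem 4 then gives the algorithm, and the flips can be sampled in near-linear time [1, Lemma 9].

For the lower bound, pass to a subsequence on which $\lambda$ converges in $[0,\infty]$. Theorem 9 covers a positive finite limit.

If $\lambda\to\infty$, then (A) holds for $p',q'$, and $\ell p'\ge\Lambda\to\infty$. Moreover $\alpha_n\ge2\sqrt{2\pi}\lambda/c\to\infty$. So Lemma 11 applies to the output and rules out recovery.

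If $\lambda\to0$, the flipped graph can be generated by further flipping the one for a fixed $\lambda_0<8/c^2$. That graph has $\kappa<1$. By Theorem 9 with $\ell=1$, exact recovery is impossible even when all of it is visible. ∎

## Conclusion and Future Work

We determined the recovery thresholds of disjoint-star algorithms for two equal communities, apart from the boundary cases. At the threshold of the private framework the two costs are equal: half of all pairs are spent on making the bias large, and the other half on removing the last errors.

Our results are asymptotic, and the optimal algorithm uses $p$ and $q$. It would be interesting to reach the same constants without knowing them. The factor $2$ in Lemma 8 also relies on the symmetry between the communities, and we do not know for which asymmetric block models reading each pair once remains free.

## A Proof of Lemma 3

Increasing $h$ by $2$ changes the parameter of one Bernoulli summand, say $X_1$, from $q$ to $p$. Let $X'=X_2+\dots+X_s$ be the sum of the others.

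**(a)** Under either law, exchanging the values of $X_1$ and $X_i$ changes the probability of an outcome by a factor of at most $\frac{p(1-q)}{q(1-p)}\le 2p/q$. Averaging over $i$ gives
$$\Pr[X_1=1\mid X_1+X'=y]\le\frac{2p}q\cdot\frac ys.$$
The likelihood ratio of the sum is the conditional expectation of the likelihood ratio of $X_1$. In either direction it is therefore at most
$$\frac1{1-p}+2\Big(\frac pq\Big)^2\frac ys\le1+(1+y)n^{-1+o(1)}.$$
Take logarithms and sum over the $|h-h'|/2$ steps.

For the other parts we use two classical facts; see [15]. A sum $X'$ of independent Bernoulli variables is unimodal. If its variance is $v$ and $\varphi$ is the standard normal density, then
$$\sup_y\left|\sqrt v\,\Pr[X'=y]-\varphi\!\left(\frac{y-\mathbb EX'}{\sqrt v}\right)\right|=O(v^{-1/2}).$$
In each of the $|h|$ steps between $-h$ and $h$, we have $v=(1+o(1))s\bar p\to\infty$.

**(b)** One step changes the probability of $y$ by $(p-q)(\Pr[X'=y-1]-\Pr[X'=y])$. By unimodality, the total variation distance of the step is
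$$(p-q)\max_y\Pr[X'=y]\le(1+o(1))\frac{p-q}{\sqrt{2\pi\ell\bar p}}=(2+o(1))\rho.$$
Summing over the steps proves (b).

**(c)** One step increases $f$ by $(p-q)\Pr[X'=\lfloor\ell\bar p\rfloor]$. The distance from $\lfloor\ell\bar p\rfloor$ to $\mathbb EX'$ is at most $h(p-q)/2+2$, which is at most $\sqrt{2\pi}\,c_0+o(1)$ standard deviations. Each of the $h$ steps therefore increases $f$ by at least $(2-o(1))e^{-\pi c_0^2}\rho$. ∎
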